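\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\newcommand{\Ind}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathbb M}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ii}{\mathrm i}
\newcommand{\oob}{\mathcal E^{oob}}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\mtry}{\mathsf{mtry}}

\title{On the Limit Distribution of the Out-of-Bag Error\\ in Random Forest Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The out-of-bag error of a Random Forest is a natural two-sample test statistic. Hediger, Michel and N\"af established asymptotic normality for a surrogate, an average over many forests grown on small subsamples. Here a central limit theorem is proved for the out-of-bag error itself, computed from one forest on the whole sample with a majority vote. The rate is $N^{-1/2}$ and the null variance is binomial, so neither permutations nor sample splitting are needed. No stability of the trees is assumed. The two conditions of the theorem hold for every learner and every distribution if the bags are small enough. With bootstrap bags they hold for class-balanced CART forests, if the features are weakly dependent and numerous compared with the number, depth and split candidates of the trees. An example shows that neither condition can be removed.
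\end{abstract}

\section{Introduction}

A classifier that separates two samples better than chance is evidence that they come from different distributions \cite{Friedman,Kim}. Let $\xi_i=(\mathbf Z_i,\ell_i)$, $i=1,\dots,N$, be iid, where $\mathbf Z_i\in\R^d$ has law $P$ if $\ell_i=0$ and law $Q$ if $\ell_i=1$. We wish to test
\[
H_0:P=Q\qquad\text{against}\qquad H_A:P\neq Q .
\]
Hediger, Michel and N\"af \cite{HMN} proposed to use the class-wise out-of-bag (OOB) error $\oob_{1/2}$ of a Random Forest \cite{Breiman}. Every observation then serves for both training and testing. The price is dependence, since each observation helps to grow the trees that classify the others. They leave the limit law of $\oob_{1/2}$ open and calibrate it by permutations.

Their main result \cite[Theorem 1]{HMN} concerns the average $\hat U_{N,K}$ of the OOB errors of $K\to\infty$ forests, each grown on a random subsample of size $N_{train}$. It asserts asymptotic normality, with variance $\zeta_{N_{train}}/K$, when
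\begin{equation}\label{old}
\frac{KN_{train}^2}{N}\,\frac{\zeta_1}{\zeta_{N_{train}}}\to0
\qquad\text{and}\qquad
\frac{\sqrt K\,N_{train}}{N}\to0 .
\end{equation}
Here $\zeta_k$ is the variance of the conditional mean of one forest's OOB error given $k$ of its observations. The conditions force $N_{train}=o(N)$, and they are guaranteed for every learner by $KN_{train}/N\to0$. The resulting test lost to sample splitting in the authors' simulation. The statistic they recommend is the case $K=1$, $N_{train}=N$, which \eqref{old} excludes. We prove a central limit theorem for that case:
\[
\frac{\sqrt N\,(\oob_{1/2}-\bar L)}{\sigma}\stackrel{D}{\to}N(0,1),
\]
where $\bar L$ is the average true error of the OOB classifiers. Under $H_0$, $\bar L=1/2$ and $\sigma^2$ is the binomial variance.

Two lines of work are closest to ours. The first is the limit theory of $U$-statistics of growing order \cite{MH,PCM,MA,BJ}. It treats averages of a kernel over subsamples. It does not determine the law of a single kernel of order $N$, and a majority vote is not an average over trees. The second is the limit theory of cross-validation. The theorems in \cite{AZ,Bayle} assume that the learner is stable when one observation is replaced. Recently Fava \cite{Fava} replaced stability by a locality condition that allows correlation between folds, and O'Connell and Speiser \cite{OS} obtained normality with non-negligible higher-order terms. Standard errors for the OOB error are studied in \cite{RBHT}.

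Our hypothesis is of a different kind. We ask that the \emph{law of a randomly drawn tree} depend little on the sample. For a given bag and seed, a single observation may change the predictions of the tree everywhere. This is a form of noise sensitivity in the sense of \cite{BKS}. For CART it can be deduced from the random choice of split candidates, without analysing the split criterion.

After a summary and an example, Section \ref{sec:frame} defines the test and the conditions. Section \ref{sec:main} contains the limit theorem and the power of the test, and Section \ref{sec:app} applies them to CART forests. Proofs are in the appendix.

\subsection{Contributions}

\begin{itemize}
\item[-] Theorem \ref{thm} gives the limit law of the full-sample, majority-vote OOB error, under $H_0$ and under alternatives. Bootstrap bags are allowed, and the number of trees may be fixed or growing.
\item[-] For every learner and every distribution, the theorem applies to a vote among the $K$ forests of \cite{HMN}. It does so in their range $KN_{train}/N\to0$ if the cutoff is slightly randomized, and for $K^{3/2}N_{train}/N\to0$ otherwise (Proposition \ref{prop:crit}).
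\item[-] The resulting test needs one fit and detects an advantage over chance of order $N^{-1/2}$ (Corollary \ref{cor:test}).
\item[-] Neither condition of the theorem can be dropped. For bags of proportional size, the restriction on the number of trees is sharp (Proposition \ref{prop:sharp}).
\item[-] We verify the conditions for CART forests with bootstrap bags in growing dimension, without honesty or regularity of the splits (Corollary \ref{cor:cart}).
\end{itemize}

\subsection{Motivational example}

Take equally likely classes, $d=N$, $P=N(\mathbf 0,I)$ and $Q=N(\boldsymbol\delta,I)$. Grow $\lfloor N^{1/3}\rfloor$ Gini trees of depth at most $\log^2N$, with $\lfloor\sqrt d\rfloor$ split candidates per node. Let each tree use $\lfloor0.3N\rfloor$ observations of each class from its bootstrap bag. A typical observation is then used by a diverging number of trees, far outside the range \eqref{old}. Nevertheless Theorem \ref{thm} applies for every $\boldsymbol\delta$. For $\boldsymbol\delta=\mathbf 0$, the OOB error divided after centering by its binomial standard error is asymptotically standard normal, as it would be on $N$ new observations.

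\section{Framework}\label{sec:frame}

The class probabilities $\pi_j=\Prob(\ell_1=j)\in(0,1)$ are fixed, while $P$, $Q$, $d$ and the learner may depend on $N$. We write $D_N$ for the data, $n_j$ for the size of class $j$, and $\mu$ for the law of $\xi_1$. A generic point is $y=(z,\ell)$, and $\mu f=\int f\,d\mu$.

\subsection{Out-of-bag test}

A \emph{bag} $S$ is either a uniform subset of $\{1,\dots,N\}$ of size $m\ge1$ with $m/N\to\rho\in[0,1)$, or the set of indices in a bootstrap sample, in which case $\rho=1-1/e$. Put $\rho_N=\Prob(1\in S)$. A \emph{tree} is any measurable classifier $g(z)=g(z;D_S,\nu)\in\{0,1\}$. Here $D_S$ lists the observations of the bag in random order, and the seed $\nu$ holds all other randomness, including bootstrap multiplicities. A ``tree'' may itself be a whole forest. The trees $g_1,\dots,g_B$ use iid pairs $(S_b,\nu_b)$, independent of the data.

Let $O_i=\{b:i\notin S_b\}$. Fix a cutoff $c\in(0,1)$ and $\epsilon\ge0$. The OOB classifier for observation $i$ is
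\[
u_i(z)=\Ind\Big\{\sum_{b\in O_i}(g_b(z)-c)>\epsilon\sqrt B\,z^0\Big\}.
\]
The main case is $\epsilon=0$, the usual vote. If $\epsilon>0$, then $z^0$ is an extra coordinate attached to every point. It is uniform on $[-1,1]$, independent of everything else and hidden from the trees, so it randomizes the cutoff. As in \cite{HMN}, set
\[
\oob_j=\frac1{n_j}\sum_{i:\ell_i=j}\Ind\{u_i(\mathbf Z_i)\ne j\},\qquad
\oob_{1/2}=\frac{\oob_0+\oob_1}2,
\]
with $0/0=0$. We apply their Binomial decision rule to these errors:
\begin{equation}\label{test}
\delta(D_N)=\Ind\big\{\oob_{1/2}-1/2<\hat\sigma_c\,\Phi^{-1}(\alpha)\big\},\qquad
\hat\sigma_c^2=\sum_{j=0}^1\frac{\oob_j(1-\oob_j)}{4n_j}.
\end{equation}

The true class-wise errors of $u_i$ are $L_{0,i}=P(u_i=1)$ and $L_{1,i}=Q(u_i=0)$. Let $L_i=(L_{0,i}+L_{1,i})/2$, and let $\bar L_0,\bar L_1,\bar L$ be the averages over $i$. Define
\[
T_N=\sqrt N\,(\oob_{1/2}-\bar L),\qquad
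s^2=\frac1N\sum_{i=1}^N(L_i-\bar L)^2,\qquad
\sigma^2=\sum_{j=0}^1\frac{\bar L_j(1-\bar L_j)}{4\pi_j}-s^2 .
\]
We shall see that $\sigma^2\ge0$. Under $H_0$ every $L_i$ equals $1/2$, so that
\begin{equation}\label{null}
\bar L=1/2,\qquad s=0,\qquad \sigma^2=\frac{\bar L_0(1-\bar L_0)}{4\pi_0\pi_1}.
\end{equation}

\subsection{What trees to use}

For $q\ge1$ let
\[
\gamma_q=\int\Var\big(\E[g(z_1)\cdots g(z_q)\mid D_N]\big)\,d\mu^{\otimes q}.
\]
This measures how much the joint law of one tree's votes at $q$ random points depends on the sample. Further let
\[
F_i(z)=\E[g(z)\mid D_N,\,i\notin S],\qquad F_{ij}(z)=\E[g(z)\mid D_N,\,i,j\notin S],
\]
and $J_N=(N-1)\,\E\mu(F_1-F_{12})^2$. This is the expected jackknife-after-bootstrap variance \cite{Efron} of the vote share in an infinite forest. Put
\[
\Lambda_N=\begin{cases}BJ_N\,\min(B,1/\rho_N)^{1/2}&\text{if }\epsilon=0,\\ BJ_N&\text{if }\epsilon>0.\end{cases}
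\]
For bootstrap bags, $\Lambda_N$ is of order $BJ_N$ in both cases. Our conditions are:
\begin{itemize}
\item[(A1)] $\gamma_q\to0$ for every fixed $q$.
\item[(A2)] $B$ is bounded, or $\Lambda_N\to0$.
\end{itemize}
Below, $C$ and $c_0$ denote positive constants that do not depend on $N$, and bounds are meant for large $N$.

\begin{proposition}\label{prop:crit}
For any learner and any $P,Q$:
\begin{itemize}
\item[(i)] with bags of size $m$, $\gamma_q\le m/N$ and $J_N\le Cm/N$;
\item[(ii)] with either kind of bag, $\gamma_q\le q^2\,\E\big|\mu[(g_1-\varphi)(g_2-\varphi)]\big|$ for every non-random function $\varphi$ with values in $[0,1]$.
\end{itemize}
\end{proposition}

By (i), both conditions hold for every learner if $Bm/N\to0$ and $\epsilon>0$, or if $B^{3/2}m/N\to0$. By (ii), a bootstrap forest with a fixed number of trees satisfies both as soon as the residuals of two of its trees are asymptotically orthogonal, at any rate.

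\section{Tests based on the full-sample out-of-bag error}\label{sec:main}

We compare the forest with a \emph{ghost forest}. It has the same bags and seeds, but each of its trees $g_b^*$ is trained on its own independent copy of $D_N$. The ghost forest is evaluated on $D_N$, which is a true test set for it. A star marks the corresponding quantities.

For arrays of random functions $f_i(y)$ and $f_i'(y,y')$, $i\le N$, write
\[
\G f=\frac1{\sqrt N}\sum_{i=1}^N\big(f_i(\xi_i)-\mu f_i\big),\qquad
\M f'=\frac1N\sum_{i=1}^N\iint f_i'\,d\mu\,d\mu .
\]
The first lemma controls the correlation between the terms of $\G f$.

\begin{lemma}\label{lem:var}
Let $f_i(y)$ be a bounded, possibly complex, non-random function of $y$, $F_i(z)$, $O_i$ and $(g_b(z))_{b\in O_i}$, the same for all $i$.
\begin{itemize}
\item[(i)] Suppose that it is $\lambda$-Lipschitz in $F_i(z)\in[0,1]$, and that changing vote $b$ changes it by at most $\lambda_b$, where $\sum_b\lambda_b\le\lambda$. Then $\E|\G f|^2\le\E\mu|f_1|^2+4\lambda^2J_N$.
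\item[(ii)] Suppose that $f_i(y)=\Ind\{\ell=j\}u_i(z)-\tilde f_i(y)$, where $\tilde f_i$ does not involve $F_i$ and changes by $O(B^{-1/2})$ when one vote changes. Then $\E|\G f|^2\le\E\mu|f_1|^2+C\Lambda_N$.
\end{itemize}
\end{lemma}

The second lemma is the central step. It replaces a fixed number of trees by ghosts, although each tree is tested on data that trained the others.

\begin{lemma}\label{lem:fixed}
Assume (A1) and let $B$ be fixed. Let
\[
f_i(y)=\sum_{A\subseteq O_i}w_{i,A}(y)\prod_{b\in A}g_b(z),\qquad
f_i'(y,y')=\sum_{A,A'}w'_{i,A,A'}(y,y')\prod_{b\in A}g_b(z)\prod_{b\in A'}g_b(z'),
\]
where the coefficient functions are real, uniformly bounded and determined by $N$ and $O_i$. Then
\[
\E e^{\ii(\G f+\M f')}-\E e^{\ii(\G f^*+\M f'^*)}\to0 .
\]
\end{lemma}

Write $1_j(y)=\Ind\{\ell=j\}$. Let $\Theta$ be the vector with entries $\G1_j$, $\G(1_ju)$, $\M(1_ju\otimes1)$ and $\M(1_ju\otimes1_{j'}u)$, for $j,j'\in\{0,1\}$.

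\begin{lemma}\label{lem:all}
Under (A1) and (A2), $\E e^{\ii\theta\cdot\Theta}-\E e^{\ii\theta\cdot\Theta^*}\to0$ for every real vector $\theta$.
\end{lemma}

\begin{theorem}\label{thm}
Assume (A1) and (A2), and let $\mathcal N$ be standard normal and independent of $\sigma$. Then, for every bounded continuous $\phi:\R^2\to\R$,
\begin{equation}\label{mixed}
\E\phi(T_N,\sigma)-\E\phi(\sigma\mathcal N,\sigma)\to0,
\end{equation}
and $N\hat\sigma_c^2=\sigma^2+s^2+o_{\Prob}(1)$. In particular, if $1/\sigma=O_{\Prob}(1)$, then
\[
\frac{\sqrt N\,(\oob_{1/2}-\bar L)}{\sigma}\stackrel{D}{\to}N(0,1).
\]
\end{theorem}

By \eqref{null}, the proviso $1/\sigma=O_\Prob(1)$ means under $H_0$ that the forest does not assign almost all points to one class. The variance $\sigma^2$ need not converge and may stay random.

\begin{corollary}\label{cor:test}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Under $H_0$, if $1/\sigma=O_\Prob(1)$, the rejection probability of \eqref{test} tends to $\alpha$.
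\item[(ii)] If $\sqrt N(1/2-\bar L)\to h$, $s\to0$ and $\sigma\to\sigma_0>0$ in probability, for constants $h$ and $\sigma_0$, the power tends to $\Phi(\Phi^{-1}(\alpha)+h/\sigma_0)$.
\item[(iii)] If $\sqrt N(1/2-\bar L)\to\infty$ in probability, the power tends to one.
\end{itemize}
\end{corollary}

For comparison, suppose that $KN_{train}/N\to0$ and that $\zeta_{N_{train}}$ has order $1/N_{train}$, as observed in \cite{HMN}. At an advantage of $h/\sqrt N$, their approximate power $\Phi\big(\Phi^{-1}(\alpha)+h\sqrt{K/(N\zeta_{N_{train}})}\big)$ tends to $\alpha$.

Some condition on the trees is unavoidable once the bags have proportional size. The next example rests on the effect of a bag's class composition on the OOB error, which is documented in \cite{JH}.

\begin{proposition}\label{prop:sharp}
Let $P=Q$, $\pi_1=c=1/2$ and $\epsilon=0$, and let the bag size $m$ be odd with $m/N\to\rho\in(0,1)$. Let $B=1$ or $B\to\infty$. There is a learner with $\gamma_q\le1/B$ for all $q$ and $\Lambda_N=O(1)$ for which \eqref{mixed} fails.
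\end{proposition}

The case $B=1$ shows that (A1) cannot be dropped. The case $B\to\infty$ shows that $\Lambda_N\to0$ cannot be weakened to $\Lambda_N=O(1)$.

\section{Application}\label{sec:app}

Small bags make a tree depend little on the sample because it sees few rows of the data. Random split candidates have a similar effect, because each prediction sees few columns. The use of such a bound to prove noise sensitivity goes back to \cite{SS}.

\subsection{Weakly dependent features}

Let $\Omega$ be a uniform subset of $k$ coordinates. We call a law on $\R^d$ \emph{$\kappa$-weakly dependent} if, for all $k\le d$ and all square-integrable $f$,
\[
\E_\Omega\Var\big(\E[f(\mathbf Z)\mid\mathbf Z_\Omega]\big)\le\kappa\,\frac kd\,\Var f(\mathbf Z).
\]
This is a quantitative form of the absence of sparse reconstruction studied in \cite{GP}. The following examples are elementary.

\begin{lemma}\label{lem:weak}
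A law is $\kappa$-weakly dependent if its coordinates form independent blocks of size at most $\kappa$. The same holds if it is a coordinatewise transform of a Gaussian law whose covariance matrix has condition number at most $\kappa$.
\end{lemma}

\subsection{CART forests}

We use bootstrap bags and balance the classes within each tree, in the spirit of \cite{CLB}. Fix $n_*$ with $\limsup n_*/N<\rho\min(\pi_0,\pi_1)$. Each tree is grown on $n_*$ distinct observations of each class, drawn at random from its bag. If the bag has too few, the tree outputs a fair coin.

At every node, a new uniform set of $\mtry$ coordinates is drawn. The node is either split along one of them or made a leaf with a vote. This decision may depend in any way on the labels and the drawn coordinates of the training points in the node, and on independent randomness. Every path has at most $\dep$ nodes. We call the rule \emph{symmetric} if swapping the two labels flips all votes, in law. Gini splitting with majority leaves and fair tie-breaking is symmetric.

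\begin{proposition}\label{prop:cart}
If $P$ and $Q$ are $\kappa$-weakly dependent, then this forest satisfies
\[
\gamma_q\le q\kappa\,\frac{\dep\cdot\mtry}d+e^{-c_0N},\qquad
J_N\le C\Big(\kappa\,\frac{\dep\cdot\mtry}d+e^{-c_0N}\Big).
\]
\end{proposition}

\begin{corollary}\label{cor:cart}
In the setting of Proposition \ref{prop:cart}, let $\epsilon=0$, $\log B=o(N)$ and
\[
\kappa\,\frac{B\cdot\dep\cdot\mtry}{d}\to0 .
\]
Then (A1) and (A2) hold. If moreover $B\to\infty$, $c=1/2$ and the rule is symmetric, then under $H_0$
\[
\frac{\oob_{1/2}-1/2}{\hat\sigma_c}\stackrel{D}{\to}N(0,1).
\]
\end{corollary}

The ratio $B\cdot\dep\cdot\mtry/d$ thus takes over the role of $KN_{train}/N$, and the training size no longer has to be small.

\section{Discussion}

We have shown that the OOB error of one forest on the full sample has the limit law of a test-set error, provided the law of a tree depends little on the sample. Under this condition the Binomial test can be applied to the OOB error directly.

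The theorem concerns the statistic for which $\hat U_{N,K}$ was a surrogate, and it does not contain \cite[Theorem 1]{HMN} as a formal special case. It has finitely many trees and a fixed cutoff, its centering under alternatives is random, and it gives no rate of convergence. We have not shown that CART with bootstrap bags satisfies (A1) in fixed dimension. Proposition \ref{prop:crit}(ii) shows that it would suffice to prove that two trees become uncorrelated. When (A2) fails, permutation calibration remains the safe choice.

\begin{thebibliography}{99}\small
\bibitem{AZ} M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111.
\bibitem{BJ} E. Barthel and C. Jentsch. Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.
\bibitem{Bayle} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
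\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 1999.
\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45, 2001.
\bibitem{CLB} C. Chen, A. Liaw and L. Breiman. Using random forest to learn imbalanced data. Technical report, UC Berkeley, 2004.
\bibitem{Efron} B. Efron. Jackknife-after-bootstrap standard errors and influence functions. \emph{J. R. Stat. Soc. B} 54, 1992.
\bibitem{Fava} B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
\bibitem{Friedman} J. Friedman. On multivariate goodness-of-fit and two-sample testing. Technical report, SLAC, 2004.
\bibitem{GP} P. Galicza and G. Pete. Sparse reconstruction in spin systems I: iid spins. \emph{Israel J. Math.}, 2024.
\bibitem{HMN} S. Hediger, L. Michel and J. N\"af. On the use of random forest for two-sample testing. arXiv:1903.06287.
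\bibitem{Hoeffding} W. Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{JH} S. Janitza and R. Hornung. On the overestimation of random forest's out-of-bag error. \emph{PLoS ONE} 13, 2018.
\bibitem{Kim} I. Kim, A. Ramdas, A. Singh and L. Wasserman. Classification accuracy as a proxy for two-sample testing. \emph{Ann. Statist.} 49, 2021.
\bibitem{MH} L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{MA} C. Miglioli and J. Awan. Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.
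\bibitem{OS} N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463.
\bibitem{PCM} W. Peng, T. Coleman and L. Mentch. Asymptotic distributions and rates of convergence for random forests via generalized U-statistics. arXiv:1905.10651.
\bibitem{RBHT} S. Rajanala, S. Bates, T. Hastie and R. Tibshirani. Confidence intervals for the generalisation error of random forests. arXiv:2201.11210.
\bibitem{RW} W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.} 6, 1978.
\bibitem{SS} O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171, 2010.
\bibitem{SBW} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs to Section \ref{sec:frame}}

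We first record two known facts. The first is the argument of \cite{SBW}. For both kinds of bag, the indicators $\Ind\{j\in S\}$ are exchangeable and non-positively correlated. Their covariance matrix therefore has norm at most $2\rho_N$, and any bounded random variable $h$ satisfies
\begin{equation}\label{bessel}
\sum_j\Cov(h,\Ind\{j\in S\}\mid D_N)^2\le2\rho_N\Var(h\mid D_N).
\end{equation}
The same holds given $1\notin S$, with $\rho'=\Prob(2\in S\mid1\notin S)$ in place of $\rho_N$. Note that $\rho'/\rho_N\to1$. With $\bar g=\E[g\mid D_N,S]$ we have
\[
F_1-F_{1j}=\frac{\Cov(\bar g,\Ind\{j\in S\}\mid D_N,\,1\notin S)}{1-\rho'} .
\]
Hence, for every non-random $\varphi$,
\begin{equation}\label{Jbound}
J_N\le C\rho_N\,\E\mu(\bar g-\varphi)^2 .
\end{equation}

Second, take a symmetric function of $m$ iid observations, and let $W_k$ be the total variance of its Hoeffding components of order $k$. The variances of its complete $U$-statistic and of its conditional mean given $m-r$ arguments are, respectively,
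\begin{equation}\label{hoeff}
\sum_{k\ge1}W_k\frac{\binom mk}{\binom Nk}
\qquad\text{and}\qquad
\sum_{k\ge1}W_k\frac{\binom{m-r}k}{\binom mk}\le\sum_{k\ge1}W_k\Big(1-\frac rm\Big)^k .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Part (i) follows from \eqref{hoeff} and \eqref{Jbound}. For (ii), telescope
\[
\prod_{l}g(z_l)-\prod_l\varphi(z_l)=\sum_{l=1}^q(g(z_l)-\varphi(z_l))\,h_l(g),
\]
where $h_l(g)\in[0,1]$ does not involve $z_l$. The trees $g_1,g_2$ are iid given $D_N$. So the conditional mean of the $l$th term has integrated mean square
\[
\E\Big[\mu[(g_1-\varphi)(g_2-\varphi)]\int h_l(g_1)h_l(g_2)\,d\mu^{\otimes(q-1)}\Big]\le\E\big|\mu[(g_1-\varphi)(g_2-\varphi)]\big| .
\]
Minkowski's inequality gives the claim.
\end{proof}

\subsection{Proofs to Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We adapt the leave-two-out calculation of \cite{RW}. Put $X_i=f_i(\xi_i)-\mu f_i$. By exchangeability,
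\[
\E|\G f|^2\le\E\mu|f_1|^2+(N-1)\,|\E X_1\overline{X_2}| .
\]
The extra coordinate of $\xi_i$ enters only $X_i$. In the last term we may therefore average $f_i$ over $z^0$ first.

Let $\mathcal A$ be the set of trees whose bag contains $2$ but not $1$, let $\mathcal A'$ be the reverse, and let $\mathcal C$ be the set of trees whose bag contains neither. Their sizes are $a,a',k$. We condition on these three sets. Given also $D_N$ and the bags and seeds of the trees in $\mathcal C$, the variables $X_1$ and $X_2$ are independent. Each tree in $\mathcal A$ then votes $1$ at $z$ with probability $x=\E[g(z)\mid D_N,\,1\notin S,\,2\in S]$. With $x_0=F_{12}(z)$,
\[
F_1(z)-x_0=\rho'(x-x_0).
\]
Write the conditional mean of $f_1$ as $f_1^0+\Delta_1$, where $f_1^0$ is obtained by replacing both $F_1(z)$ and $x$ by $x_0$. Define $f_2^0$ and $\Delta_2$ likewise. As functions of $y$, $f_1^0$ and $f_2^0$ involve neither $\xi_1$ nor $\xi_2$, and $\Delta_i$ does not involve $\xi_i$. Integration over $\xi_1$ or $\xi_2$ thus removes every term that contains $f_1^0$ or $f_2^0$. It follows that
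\begin{equation}\label{pair}
|\E X_1\overline{X_2}|\le\E\big[\|\Delta_1\|\,\|\Delta_2\|\big],
\end{equation}
where $\|\cdot\|$ is the $L^2(\Prob\otimes\mu)$ norm given the three sets. Note that $\|F_1-F_{12}\|^2=J_N/(N-1)$.

(i) Here $|\Delta_1|\le(\lambda+\sum_{b\in\mathcal A}\lambda_b/\rho')\,|F_1-F_{12}|$, and similarly for $\Delta_2$. The sets $\mathcal A,\mathcal A'$ are disjoint, and the trees join each of them independently with probability at most $\rho'$. So the product of the two brackets has mean at most $4\lambda^2$.

(ii) If $\epsilon>0$, the array averaged over $z^0$ satisfies the hypothesis of (i) with $\lambda=C\sqrt B$, and we are done. Let $\epsilon=0$. If $a=0$ then $\Delta_1=0$, so let $a\ge1$ and $n=a+k$. Given $D_N$, the number $V$ of votes for $1$ in $\mathcal C$ is $\Bin(k,x_0)$. The contribution of $u_1$ to $\Delta_1$ is
\[
\Delta=\int_{x_0}^xa\,\Prob\big(V+\Bin(a-1,t)=\lfloor cn\rfloor\mid V\big)\,dt .
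\]
We claim that
\begin{equation}\label{tie}
\E_V\Delta^2\le C\,a^{3/2}(k+1)^{-1/2}(x-x_0)^2 .
\end{equation}

Suppose first that $c/4\le x_0\le1-(1-c)/4$. Then $|\Delta|$ is at most the total variation distance between $\Bin(a,x)$ and $\Bin(a,x_0)$, which is at most $C\sqrt a\,|x-x_0|$ by Pinsker's inequality. Also
\[
\E_V|\Delta|\le a|x-x_0|\max_v\Prob(V=v)\le Ca(k+1)^{-1/2}|x-x_0| .
\]
The product of the two bounds is \eqref{tie}.

Suppose next that $x_0<c/4$. If $x\le c/2$ or $a\le cn/4$, then $V+\Bin(a-1,t)$ has mean at most $cn/2$ throughout the integral. Hoeffding's inequality gives $\E_V\Delta^2\le Ca^2e^{-c_0n}(x-x_0)^2$, which implies \eqref{tie}. Otherwise $|x-x_0|$ and $a^{3/2}(k+1)^{-1/2}$ are bounded below, and $|\Delta|\le1$ suffices. The case of $x_0$ close to $1$ is symmetric.

The contribution of $\tilde f_1$ is at most $CaB^{-1/2}|x-x_0|$. Its square also obeys the bound in \eqref{tie}, because $a(k+1)\le B^2$. Hence \eqref{pair} gives
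\[
(N-1)\,|\E X_1\overline{X_2}|\le CJ_N\rho_N^{-2}\,\E\big[(aa')^{3/4}(k+1)^{-1/2}\big].
\]
A tree lies in $\mathcal C$ with probability bounded away from zero. The last expectation is therefore at most $\E[aa'(k+1)^{-1/2}]\le C\rho_N^2B^{3/2}$. By H\"older's inequality it is also at most $(\E aa')^{3/4}(\E(k+1)^{-2})^{1/4}\le C\rho_N^{3/2}B$. The smaller of the two bounds gives $C\Lambda_N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
\emph{Step 1: fixed bag size.} Suppose that the coefficients are altered for $o(N)$ indices $i$, depending only on the bags, and that $w_{i,A}$ stays bounded and vanishes unless $A\subseteq O_i$. This changes $\G f+\M f'$ by $o_\Prob(1)$. For $\M$ this is clear. For $\G$, fix $A$ and condition on all bags and seeds and on the data in $\bigcup_{b\in A}S_b$. The change is then $N^{-1/2}$ times a sum of $o(N)$ independent, centered, bounded terms. The same holds for the ghost forest.

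A bootstrap bag has size between $\rho N-N^{2/3}$ and $m=\lceil\rho N+N^{2/3}\rceil$ with probability tending to one. Extend it at random to a bag of size $m$, and let the seed specify the part that the tree uses. The extended bag can be taken uniform and independent of this seed. This alters $o(N)$ of the sets $O_i$ and changes $\gamma_q$ by $o(1)$. So we may assume that all bags have size $m$. We also include the order of a bag in its seed.

\emph{Step 2: private observations.} We claim that there is $r=r_N=o(N)$ with two properties. First, with probability tending to one, each $S_b$ contains a set $R_b$ of $r$ indices that lie in no other bag. Second, for fixed sets $R\subseteq S$ of sizes $r$ and $m$, and for every $q$,
\begin{equation}\label{forget}
\int\Var\big(\E[g(z_1)\cdots g(z_q)\mid D_{S\setminus R}]\big)\,d\mu^{\otimes q}\to0 .
\end{equation}
Apply \eqref{hoeff} to the product averaged over the seed, and integrate the weights $W_k$ over $z_1,\dots,z_q$. Their sum is at most one.

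If $\rho=0$, take $r=\lceil m(1-\sqrt{m/N})\rceil$. A bag shares on average at most $Bm^2/N$ indices with the others, so Markov's inequality gives the first property. The second follows from $r/m\to1$.

If $\rho>0$, then $\binom mk/\binom Nk\to\rho^k>0$, and (A1) forces $W_k\to0$ for each $k\ge1$. Thus \eqref{forget} holds with $r=\lceil\eta m\rceil$ for every $\eta\in(0,1)$ and every $q$. By a diagonal argument it holds for some $r=o(N)$. Each bag has $N\rho(1-\rho)^{B-1}(1+o_\Prob(1))$ private indices, which gives the first property.

From now on the bags are fixed. By Step 1 we may put $f_i=0$ for $i\in\bigcup_bR_b$. Then $\chi_b=(\nu_b,D_{R_b})$ affects the statistic only through $g_b$. Since only laws are compared, we may take the ghost trees independent of everything else.

\emph{Step 3: induction over the trees.} We prove the following statement $(\mathrm H_k)$ for $k=0,\dots,B$.
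\begin{quote}
Let $I$ be a set of indices disjoint from all $R_b$. Let $\mathcal F$ be a $\sigma$-field that contains the observations outside $I\cup R_1\cup\dots\cup R_k$ and is independent of $(D_I,\chi_1,\dots,\chi_k,g_1^*,\dots,g_k^*)$. Let $f,f'$ involve only the trees $1,\dots,k$, with uniformly bounded real $\mathcal F$-measurable coefficients. Let $w_{i,A}=0$ unless $i\in I\setminus\bigcup_{b\in A}S_b$. Then the conclusion of the lemma holds for every sequence of such choices.
\end{quote}
Here $(\mathrm H_0)$ is trivial, and $(\mathrm H_B)$ implies the lemma. Assume $(\mathrm H_{k-1})$, and write
\[
\G f+\M f'=X_0+X_1(g_k),
\]
where $X_1$ collects the terms that contain tree $k$. Neither $X_0$ nor the map $X_1(\cdot)$ involves $\chi_k$ or $g_k^*$. Let $\E_k$ integrate over these two. Following the two-copy device of \cite{Hoeffding}, let $g_k'$ be $g_k$ with $\chi_k$ redrawn, and let $g_k^{**}$ be a further ghost tree. Then
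\begin{align}
\big|\E e^{\ii X_0+\ii X_1(g_k)}-\E e^{\ii X_0+\ii X_1(g_k^*)}\big|^2
&\le\E\big|\E_k\big[e^{\ii X_1(g_k)}-e^{\ii X_1(g_k^*)}\big]\big|^2\notag\\
&=\sum_{(h,h')}\pm\,\E e^{\ii(X_1(h)-X_1(h'))}.\label{four}
\end{align}
The sum runs over $\{g_k,g_k^*\}\times\{g_k',g_k^{**}\}$, with two signs of each kind.

In $X_1(h)-X_1(h')$, the $\G$-part involves only the indices $I'=I\setminus S_k$. We treat $h$ and $h'$ as part of the coefficients. Since $S_k$ is disjoint from $R_1,\dots,R_{k-1}$, the hypothesis $(\mathrm H_{k-1})$ applies with $I'$ and $\mathcal F'=\sigma(\mathcal F,D_{S_k},h,h')$. So in each term of \eqref{four} we may replace $g_1,\dots,g_{k-1}$ by ghosts, at cost $o(1)$.

Now condition on $\mathcal F'$ and these ghosts. The $\G$-part is a sum of independent centered terms of size $O(N^{-1/2})$. Each expectation in \eqref{four} therefore equals
\[
\E\exp\big(\ii M(h,h')-\tfrac12V(h,h')\big)+o(1),
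\]
where $M$ is the $\M$-part and $V$ is the conditional variance of the $\G$-part. Both are double integrals of polynomials in $h(z),h(z'),h'(z),h'(z')$. Their coefficients are bounded and measurable with respect to
\[
\mathcal H=\sigma(\mathcal F,D_{S_k\setminus R_k},g_1^*,\dots,g_{k-1}^*).
\]

A mixed moment of $(M,V)$ is thus a finite sum of terms
\[
\E\int w\prod_{l\in E}h(z_l)\prod_{l\in E'}h'(z_l)\,d\mu^{\otimes q},
\]
with $w$ bounded and $\mathcal H$-measurable. Given $\mathcal H$, the functions $h$ and $h'$ are independent. By \eqref{forget}, the conditional mean of each product differs by $o(1)$ in $L^2$ from its non-random value for a ghost tree. So every mixed moment is the same for the four pairs, up to $o(1)$. As $M$ and $V$ are uniformly bounded, polynomial approximation shows that the four expectations agree up to $o(1)$. Hence \eqref{four} tends to zero.

We have replaced $g_k$ by $g_k^*$. Absorb $g_k^*$ into the coefficients and apply $(\mathrm H_{k-1})$ with $I$ and $\sigma(\mathcal F,D_{R_k},g_k^*)$. This replaces the remaining trees and proves $(\mathrm H_k)$.
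\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:all}]
Passing to subsequences, we may assume that $B$ is constant or that $B\to\infty$. In the first case $u_i$ is a multilinear polynomial in the votes, and Lemma \ref{lem:fixed} applies directly. So let $B\to\infty$ and $\Lambda_N\to0$. We reduce this case to a fixed number of trees.

Put $p(z)=\E F_1(z)$. The Efron--Stein inequality gives
\begin{equation}\label{ES}
B\,\E\mu(F_1-p)^2\le BJ_N\to0 .
\end{equation}
The ghost forest also fits our framework, with its training samples as part of the seeds. It has the same $p$, it has $\gamma_q^*=0$, and $J_N^*\le J_N$ by Jensen's inequality. Steps 1--3 therefore apply to both forests, with the same non-random coefficients.

\emph{Step 1: trigonometric approximation.} Define
\[
G_{bi}=\Ind\{i\notin S_b\}(g_b-p),\qquad Y_i=B^{-1/2}\sum_bG_{bi},\qquad \tau=(1-\rho_N)\sqrt B\,(c-p).
\]
Then $u_1=\Ind\{Y_1>\tau(1+o_\Prob(1))+\epsilon z^0\}$, where the factor is $|O_1|/\E|O_1|$. Also $\E\mu Y_1^2\le1+BJ_N$.

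Fix $\eta\in(0,1)$ and a large $\tau_0$. Where $|\tau|>\tau_0$, we have $u_1=\Ind\{\tau<0\}$ outside a set of $\Prob\otimes\mu$-measure $O(\tau_0^{-2})+o(1)$. Where $|\tau|\le\tau_0$, the function $p$ is uniformly close to $c$. There, by \eqref{ES} and the central limit theorem given $(D_N,z)$, the variable $Y_1$ is asymptotically $N(0,v_0)$ with $v_0=(1-\rho)c(1-c)$. Round $\tau+\epsilon z^0$ to a fine finite grid. Approximate each of the resulting indicators in $L^2(N(0,v_0))$ by a real trigonometric polynomial. This yields real functions
\[
\tilde u_i(z)=\sum_{l=1}^{l_0}w_l(z)\,e^{\ii t_lY_i(z)}
\qquad\text{with}\qquad
\limsup_N\E\mu(u_1-\tilde u_1)^2\le\eta .
\]
The $w_l$ are non-random and uniformly bounded, and $l_0$ and the $t_l$ do not depend on $N$. Let $\tilde\Theta$ be $\Theta$ with $\tilde u$ in place of $u$. Use Lemma \ref{lem:var}(ii) for the $\G$-entries and the Cauchy--Schwarz inequality for the $\M$-entries. This gives $\limsup_N\E|\Theta-\tilde\Theta|\le C\sqrt\eta$, with $C$ independent of $\eta$.

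\emph{Step 2: expansion in the trees.} The variable $\theta\cdot\tilde\Theta$ is a finite sum of terms $\mathbb L(w\prod_b\omega_{bi})$. Here $\mathbb L$ is $\G$ or $\M$, $w$ is bounded and non-random, and
\[
\omega_{bi}=e^{\ii\Gamma_{bi}/\sqrt B},\qquad \Gamma_{bi}=tG_{bi}(z)+t'G_{bi}(z'),
\]
with $t'=0$ if $\mathbb L=\G$. Let $\alpha_i=\E[\omega_{bi}\mid D_N]$. Such a term equals $\sum_{A}B^{-|A|/2}H_A$, where $A$ runs over the sets of trees and
\[
H_A=\mathbb L\Big(w\,\alpha_i^{B-|A|}\prod_{b\in A}\sqrt B\,(\omega_{bi}-\alpha_i)\Big).
\]
Given $D_N$, the trees together with their bags are iid, and $H_A$ is centered in each tree of $A$. So the $H_A$ are orthogonal.

Let $|A|=q$. The array defining $H_A$ is bounded by $C^{q+1}$. If $\mathbb L=\G$, then $\alpha_i$ is an affine function of $F_i(z)$, with modulus at most one and slope $O(B^{-1/2})$. Lemma \ref{lem:var}(i) then applies with $\lambda=C^{q+1}\sqrt B$. In both cases $\E|H_A|^2\le C^{q+1}$, after enlarging $C$. The terms with $|A|>q_0$ therefore have total second moment at most $\sum_{q>q_0}C^{q+1}/q!$.

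Now fix $q$. We have
\[
B(\alpha_1-1)=\ii\sqrt B\,\E[\Gamma_{11}\mid D_N]-\tfrac12\E[\Gamma_{11}^2\mid D_N]+O(B^{-1/2}).
\]
The first term tends to zero in $L^2(\Prob\otimes\mu^{\otimes2})$ by \eqref{ES}. In the second, \eqref{bessel} and exchangeability let us replace $\Ind\{1\notin S_1\}$ by its mean, with $L^2$ error $O(N^{-1/2})$. Then $\gamma_1,\gamma_2\to0$ shows that $\E[\Gamma_{11}^2\mid D_N]-\E\Gamma_{11}^2\to0$ in $L^2$. With the non-random function $\beta=\exp(-\frac12\E\Gamma_{11}^2)$, it follows that
\[
\alpha_1^{B-q}-\beta\to0\qquad\text{and}\qquad\sqrt B\,(\omega_{11}-\alpha_1)-\ii\Gamma_{11}\to0,
\]
boundedly and in $L^2$. Apply Lemma \ref{lem:var}(i), or Jensen's inequality for $\M$, to the difference of the arrays. We obtain
\begin{equation}\label{kernel}
\E|H_A-\tilde H_A|^2\to0,\qquad\text{where}\quad\tilde H_A=\mathbb L\Big(w\beta\prod_{b\in A}\ii\Gamma_{bi}\Big).
\end{equation}

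Moreover $\E|\tilde H_A|^4\le C$. For $\M$ this is clear. For $\G$, condition on the bags, seeds and training data of the trees in $A$, which leaves a normalized sum of independent, centered, bounded terms. Let $H_A^0$ be $\tilde H_A$ centered, given $D_N$, in each tree of $A$. This operation is an $L^2$ contraction that fixes $H_A$, and it multiplies $L^4$ norms by at most $2^q$. Thus $H_A-H_A^0\to0$ in $L^2$ and $\E|H_A^0|^4\le C$.

We now sum over the finitely many terms of $\theta\cdot\tilde\Theta$, take real parts, and keep the same notation. For $n\le B$ put
\[
U_n=\sum_{A\subseteq\{1,\dots,n\},\,|A|\le q_0}n^{-|A|/2}H_A^0 .
\]
By orthogonality, $\limsup_N\E|\theta\cdot\tilde\Theta-U_B|^2\to0$ as $q_0\to\infty$.

\emph{Step 3: from $B$ trees to $n$ trees.} We use Lindeberg's replacement for multilinear forms, as in \cite{MOO}. Fix $n$ and form $n$ blocks of $k=\lfloor B/n\rfloor$ trees. In $U_B$, drop the sets $A$ that contain a leftover tree or two trees of one block, and replace $B$ by $nk$. By orthogonality this costs $Cn^{-1/2}+o(1)$ in $L^2$.

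Consider hybrids in which each block has size $k$ or $1$. Give tree $b$ the weight $(nk_b)^{-1/2}$, where $k_b$ is the size of its block. Sum $H_A^0$ times the product of the weights over all $A$ with $|A|\le q_0$ and at most one tree per block. When all blocks have size $1$, this sum has the law of $U_n$.

Let $X$ be the part of a hybrid that involves a given block. Condition on $D_N$ and the other blocks. Then $X$ has mean zero, and its variance is the same whether the block has size $k$ or $1$. The rest of the hybrid does not depend on that size.

In the expansion of $\E X^4$, only terms in which every tree occurs at least twice survive. The squared weights sum to $1/n$ over the given block and to $1$ over all trees. The given block supplies exactly four of the factors, so $\E X^4\le Cn^{-2}$ and $\E|X|^3\le Cn^{-3/2}$. Shrinking the blocks one at a time, with a third-order Taylor expansion each time, gives
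\[
|\E e^{\ii U_B}-\E e^{\ii U_n}|\le Cn^{-1/2}+o(1),
\]
where $C$ does not depend on $n$.

\emph{Step 4.} For fixed $n$, \eqref{kernel} allows us to replace $H_A^0$ by $\tilde H_A$ in $U_n$. The result has the form of Lemma \ref{lem:fixed} with $n$ trees. Hence $\E e^{\ii U_n}-\E e^{\ii U_n^*}\to0$. Let $N\to\infty$, $n\to\infty$, $q_0\to\infty$ and $\eta\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Given the ghost forest and its bags, the $\G$-entries of $\Theta^*$ are normalized sums of independent, centered, bounded terms. So $\Theta^*$ is tight. By Lemma \ref{lem:all} and L\'evy's continuity theorem, every subsequence has a further subsequence along which $\Theta$ and $\Theta^*$ converge in law to the same limit. In particular $\Theta$ is tight.

Put $e_i(y)=\Ind\{u_i(z)\ne\ell\}$. If $n_j\ge1$, then
\begin{equation}\label{ratio}
\sqrt N\,(\oob_j-\bar L_j)=\frac N{n_j}\big(\G(1_je)-\bar L_j\,\G1_j\big).
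\end{equation}
Hence $\oob_j-\bar L_j\to0$ in probability, which proves the assertion about $\hat\sigma_c$. It also follows that
\[
T_N=\G\psi+o_\Prob(1),\qquad\text{where}\quad\psi_i(y)=\frac{e_i(y)-\bar L_\ell}{2\pi_\ell}.
\]
A direct calculation gives $\mu\psi_i=L_i-\bar L$ and $N^{-1}\sum_i\mu\psi_i^2=\sum_j\bar L_j(1-\bar L_j)/(4\pi_j)$. Thus $\sigma^2$ is the average of the $\mu$-variances of the $\psi_i$, and is non-negative.

Both $\G\psi$ and $\sigma^2$ are fixed polynomials in $\Theta$. So $(T_N,\sigma)$ and $(\G\psi^*,\sigma^*)$ have the same limit along the subsequence. Given the ghost forest and its bags, the terms of $\G\psi^*$ are independent, and its characteristic function at $t$ is $\exp(-t^2\sigma^{*2}/2)+O(N^{-1/2})$. The common limit is therefore of the form $(\sigma_\infty\mathcal N,\sigma_\infty)$, with $\mathcal N$ independent of $\sigma_\infty$. This proves \eqref{mixed}. If $1/\sigma=O_\Prob(1)$, then $\sigma_\infty>0$ almost surely, and the last assertion follows by continuous mapping.
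\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
The test rejects if $T_N<\sqrt N\hat\sigma_c\,\Phi^{-1}(\alpha)+\sqrt N(1/2-\bar L)$. In (i) and (ii), $\sqrt N\hat\sigma_c/\sigma\to1$ in probability and $T_N/\sigma\to N(0,1)$ in law. In (iii), $T_N$ and $\sqrt N\hat\sigma_c$ are tight.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $\eta=B^{-1/2}$. Let a tree be a constant function. With probability $\eta$ its value is the minority label of its bag, and otherwise it is a fair coin. Then $\gamma_q\le\eta^2$, and \eqref{Jbound} with $\varphi=1/2$ gives $J_N\le C\eta^2$. So $\Lambda_N=O(1)$. The event $\min(n_0,n_1)<N/4$ is exponentially unlikely. Hence Lemma \ref{lem:var}(ii) and \eqref{ratio} show that $\E T_N^2$ is bounded, and \eqref{mixed} would imply $\E T_N\to0$.

Let $H(k)$ be the probability that $m$ draws without replacement from $N-1$ labels, of which $k$ are ones, contain fewer than $m/2$ ones. For $\ell_i=j$, the function $F_i$ is the constant
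\[
x_j=(1-\eta)/2+\eta H(n_1-j).
\]
Put $\Psi(x)=\Prob(\Bin(|O_1|,x)>|O_1|/2)$. If both classes occur, then
\[
\E[T_N\mid D_N]=\tfrac12\sqrt N\,\big(\Psi(x_0)-\Psi(x_1)\big)\le0 .
\]
By Stirling's formula, $\Psi'\ge c_0\sqrt B$ on $|x-1/2|\le\eta/2$ when $B\to\infty$. For $B=1$ we have $\Psi'=1-\rho_N$. Further, $H(n_1-1)-H(n_1)$ equals $m/(N-1)$ times the probability that $m-1$ draws from $N-2$ labels, of which $n_1-1$ are ones, contain exactly $(m-1)/2$ ones. Again by Stirling's formula, this is at least $c_0N^{-1/2}$ when $|n_1-N/2|\le\sqrt N$. That event has probability at least $3/4$. Therefore $\limsup_N\E T_N<0$.
\end{proof}

\subsection{Proofs to Section \ref{sec:app}}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
For independent blocks, condition on all blocks that meet $\Omega$. This can only increase the variance of the conditional mean. A non-constant Hoeffding component survives only if all its blocks meet $\Omega$, which has probability at most $\kappa k/d$.

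In the Gaussian case it suffices to treat $\mathbf Z=\Sigma^{1/2}\mathbf U$ with $\mathbf U$ standard normal. Conditioning on $\mathbf Z_\Omega$ acts on the $r$th Wiener chaos as $P_\Omega^{\otimes r}$, where $P_\Omega$ is the projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $\Omega$. With $I_\Omega$ the coordinate projection,
\[
P_\Omega\preceq\lambda_{\min}(\Sigma)^{-1}\Sigma^{1/2}I_\Omega\Sigma^{1/2},
\qquad\text{so}\qquad
\E P_\Omega\preceq\kappa\frac kd\,I .
\]
Since $P_\Omega^{\otimes r}\preceq P_\Omega\otimes I^{\otimes(r-1)}$ for $r\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cart}]
Fix $z_1,\dots,z_q$ and put $k=q\cdot\dep\cdot\mtry$. We may assume $k\le d$, since otherwise the bounds are trivial. The bag contains $n_*$ observations of each class except with probability $e^{-c_0N}$. Condition on such a bag and on all labels. The feature vectors are then independent, each with law $P$ or $Q$.

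Let $f=\E[g(z_1)\cdots g(z_q)\mid D_N,S]$. Its mean over the features is a number $\varphi(z_1,\dots,z_q)$. This number depends neither on the bag nor on the labels, because the tree always sees $n_*$ observations from each class.

To find the $q$ votes, we need to grow only the nodes on the paths of $z_1,\dots,z_q$. There are at most $q\cdot\dep$ of them. Draw that many candidate sets in advance and use the next one at each new node. This does not change the law of the votes given the data. Enlarge the union of the sets at random to a uniform $k$-set $\Omega$, which is independent of the data. Then $f=\E_\Omega f_\Omega$, where $f_\Omega\in[0,1]$ depends only on the columns $\Omega$ of the feature matrix.

Let $\Pi_\Omega$ be the conditional expectation given these columns. It is the tensor product of the corresponding projections for the rows, so it preserves the Hoeffding decomposition by rows. On a component that involves row $i$, it is dominated by the projection for row $i$ alone. By weak dependence, the average of that projection over $\Omega$ has norm at most $\kappa k/d$ on functions centered in row $i$. Summing over components gives $\E_\Omega\Var(\Pi_\Omega f)\le(\kappa k/d)\Var f$. Therefore
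\[
\Var f=\E_\Omega\Cov(\Pi_\Omega f,f_\Omega)\le\tfrac12\big((\kappa k/d)\,\Var f\big)^{1/2},
\]
and $\Var f\le\kappa k/(4d)$. Unconditionally, $\E(f-\varphi)^2\le\kappa k/(4d)+e^{-c_0N}$. Jensen's inequality gives the bound on $\gamma_q$, and \eqref{Jbound} with $q=1$ gives the bound on $J_N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cart}]
Conditions (A1) and (A2) follow from Proposition \ref{prop:cart}. By Theorem \ref{thm} and \eqref{null}, it remains to show that $\bar L_0$ is bounded away from $0$ and $1$ in probability.

Under $H_0$, symmetry gives $p\equiv1/2$. In the notation of the proof of Lemma \ref{lem:all}, we then have $u_i=\Ind\{Y_i>0\}$ and $G_{bi}G_{bj}=\frac14\Ind\{i,j\notin S_b\}$. Let $\mathbf Z$ be an independent test point and fix $k\ge2$. By \eqref{ES} and the central limit theorem given $(D_N,\mathbf Z)$, the vector $(Y_1(\mathbf Z),\dots,Y_k(\mathbf Z))$ is asymptotically centered normal with all correlations equal to $1-\rho<1$. So
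\[
\Prob\big(u_1(\mathbf Z)=\dots=u_k(\mathbf Z)=0\big)\to a_k,\qquad\text{where }a_k\to0\text{ as }k\to\infty .
\]
By exchangeability and Jensen's inequality, this probability is at least $\E(1-\bar L_0)^k-o(1)$. Since $(1-1/k)^k\ge1/4$, we get $\limsup_N\Prob(\bar L_0\le1/k)\le4a_k$. The same argument applies to $1-\bar L_0$.
\end{proof}

\end{document}
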